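# Warm-starting the rectangular algorithm and the oracle complexity of DC optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We minimize $g-h$ over a convex body in $\mathbb R^n$. The body and the convex function $g$ are accessed through a first-order oracle, and $h$ is a known convex function of $p$ variables. For separable $h$, we give a depth-first rectangular algorithm with balanced subdivision and inexact bounding. Beyond the cost of one convex minimization, it makes $O(n)$ oracle calls per rectangle on average, independently of the tolerance $\epsilon$, of $p$, and of the data. Extending the method to nonseparable $h$ and proving matching lower bounds, we determine the oracle complexity of the problem. For fixed $p$, $n>p$, small $\epsilon$, Lipschitz $h$ and an explicit feasible polytope of bounded diameter, it is $\Theta(\epsilon^{-p/2}\min\{n,\epsilon^{-2}\})$ when $g$ is Lipschitz, even for randomized algorithms. When $g$ also has a Lipschitz gradient, it is $\Theta(\epsilon^{-p/2}\min\{n,\epsilon^{-1/2}\})$ for deterministic algorithms. No logarithmic factor is hidden in these bounds.

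**Keywords** Global optimization · DC optimization · Branch-and-bound · Warm-start · Oracle complexity

## 1 Introduction

When a difference $g-h$ of convex functions has a subtrahend $h$ that involves only $p$ of the $n$ variables, it can be minimized globally by solving many convex problems. For separable $h$, the classical way to generate them is the rectangular algorithm of Falk and Soland [5]. Kuno [8] identified the total cost of these convex problems as the obstacle to its practical use. Like Soland [16], he removed the rectangle from the constraints of the relaxation, so that each relaxation can start from the solution of the previous one. This warm-start roughly halved the computing time in his experiments. It raises two questions: how much can a warm-start save, and how much work does the whole problem require?

The two factors of the total cost are understood separately. For fixed $p$, a tolerance $\epsilon$ is reached with $O(\epsilon^{-p/2})$ convex problems; see Vavasis [19] for quadratic programs and Dudley [4] for the underlying approximation of convex sets. One convex problem takes $\Theta(n\log(1/\epsilon))$ calls to a first-order oracle when $\epsilon$ is small [10]. To our knowledge, the product $O(n\epsilon^{-p/2}\log(1/\epsilon))$ has been the best general bound in this range, and no lower bound has combined $n$ with $\epsilon^{-p/2}$. The recent bound $O(\epsilon^{-d/2})$ of Pirani [13] depends on the number $d$ of directions in which the minuend $g$ is curved, which may be $n$. Sharing linearizations among subproblems is common practice [14, 17], but it need not help in the worst case. Basu et al. [1] showed that convex problems with $p$ integer variables require $\Omega(2^p(n-p)\log(1/\epsilon))$ calls, the full price of $2^p$ convex problems.

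We show that continuous branching behaves differently. Our main results are the following.

- A depth-first rectangular algorithm with any balanced subdivision rule can process $N$ rectangles with $O(nN)$ calls, plus the cost of one convex problem (Theorem 4.3). The relaxations are solved inexactly, to an accuracy tied to their own error. No smoothness or conditioning is assumed.
- For fixed $p$ and Lipschitz $h$, separable or not, $O(n\epsilon^{-p/2})$ calls suffice, again plus the cost of one convex problem (Theorems 4.4 and 4.6).
- For fixed $p$ and $n>p$, no algorithm can do better in the worst case, even with randomization (Theorem 5.2). The same construction gives the exact order of the complexity for Lipschitz $g$ and, for deterministic algorithms, for smooth $g$ (Theorem 5.3).

Section 2 fixes the model of computation. Section 3 describes the algorithm, whose bounding step lies between the usual relaxation and Kuno's. Section 4 bounds its cost by following one volume along a tour of the branching tree. Section 5 proves the lower bounds.

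## 2 DC optimization and the rectangular algorithm

Let $1\le p\le n$, and write $\mathbf x=(\mathbf u,\mathbf y)$ with $\mathbf u=(x_1,\dots,x_p)$. We consider

$$
\left|\begin{array}{ll}\text{minimize}& f(\mathbf x)=g(\mathbf x)-h(\mathbf u)\\ \text{subject to}&\mathbf x\in D.\end{array}\right. \tag{1}
$$

Here $D\subset\mathbb R^n$ is compact and convex with nonempty interior, and $g$ and $h$ are continuous and convex. Functions of $\mathbf u$ are also regarded as functions of $\mathbf x$. Let $f^*$ be the optimal value. A point $\mathbf x\in D$ is *$\epsilon$-optimal* if $f(\mathbf x)\le f^*+\epsilon$, where $\epsilon>0$. All norms are Euclidean.

An algorithm knows $h$, a polytope $B\supset D$ and a point $\mathbf x^0\in D$. It learns the rest by calling an *oracle* at points $\mathbf z\in B$:

- If $\mathbf z\notin D$, the oracle returns a closed halfspace containing $D$ but not $\mathbf z$.
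- If $\mathbf z\in D$, it returns $g(\mathbf z)$ and a subgradient $\boldsymbol\xi$, so that $g(\mathbf x)\ge g(\mathbf z)+\boldsymbol\xi^{\mathsf T}(\mathbf x-\mathbf z)$ on $D$.

The algorithm must work with any such oracle. As in [10], only oracle calls are counted. Put

$$
V=\max_D f-f^*,\qquad W=\ln\frac{\operatorname{vol}B}{\operatorname{vol}D},\qquad Q_0=1+2.2\bigl(n\ln(7+4V/\epsilon)+W\bigr).
$$

The quantity $Q_0$ has the order of the cost of the center-of-gravity method [9, 12] on one convex problem. If $D$ is an explicit polytope, we take $B=D$, and then $W=0$.

### 2.1 The two convex relaxations

Until Section 4.2, assume $h(\mathbf u)=\sum_{j=1}^p h_j(x_j)$. Each $h_j$ is continuous and convex on $[s_j^1,t_j^1]$, and $M^1=\prod_j[s_j^1,t_j^1]$ contains $\mathbf u$ for every $\mathbf x\in B$.

Let $M=\prod_j[s_j,t_j]\subset M^1$ be a rectangle with $s_j<t_j$ for all $j$. We write $\mathbf x\in M$ when $\mathbf u\in M$. Let $c_j^M$ be the affine function that agrees with $h_j$ at $s_j$ and $t_j$, and put

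$$
c^M(\mathbf u)=\sum_{j=1}^p c_j^M(x_j),\qquad \Delta_j(M)=\max_{[s_j,t_j]}(c_j^M-h_j),\qquad \Delta(M)=\sum_{j=1}^p\Delta_j(M).
$$

We call $\Delta_j(M)$ the *gap* of the $j$th side. The following is essentially Proposition 2.1 of [8].

**Proposition 2.1** *We have $h\le c^M$ on $M$, and $c^M\le h+\Delta(M)$ on all of $M^1$. If $M'\subset M$, then $\Delta_j(M')\le\Delta_j(M)$ for each $j$.*

*Proof* The concave function $c_j^M-h_j$ vanishes at $s_j$ and $t_j$. It is therefore nonnegative between these points and nonpositive elsewhere, which gives the first two claims. Also, $c_j^{M'}\le c_j^M$ at both ends of the $j$th side of $M'$, and hence on the whole side. □

The usual algorithm and the revision in [8] solve, respectively,

$$
(\mathrm R)\quad \beta^M=\min_{D\cap M}\,(g-c^M),\qquad\qquad (\overline{\mathrm R})\quad \overline\beta^M=\min_{D}\,(g-c^M),
$$

where $\beta^M=+\infty$ if $D\cap M=\emptyset$. We have $\overline\beta^M\le\beta^M\le f$ on $D\cap M$. The relaxation (R) may itself be in error by as much as $\Delta(M)$, so we will not solve it exactly.

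## 3 Warm-start of the rectangular algorithm

### 3.1 A test between (R) and $(\overline{\mathrm R})$

The first oracle call is made at $\mathbf x^0$. All answers are kept in one *model* $(\hat D,\hat g,\alpha)$:

- $\hat D$ is the intersection of $B$ with the halfspaces returned so far;
- $\hat g$ is the maximum of the linearizations of $g$ returned so far;
- $\alpha$ is the least value of $f$ at the feasible points queried so far. A point attaining it is the *incumbent*.

Thus $D\subset\hat D$, $\hat g\le g$ on $D$, and $\alpha\ge f^*$. As calls are made, $\hat D$ shrinks, $\hat g$ increases and $\alpha$ decreases.

A *test* is a triple $\tau=(c,\rho,\gamma)$, where $c$ is affine, $\rho:\mathbb R^n\to[0,\infty)$ is convex, and $\gamma>0$. Together with the current model it defines the nonnegative convex function

$$
\Phi_\tau(\mathbf x)=\max\left\{\rho(\mathbf x),\ \frac{\hat g(\mathbf x)-c(\mathbf x)-\alpha}{\gamma}\right\}.
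$$

Updating the model can only increase $\Phi_\tau$. A test is run as follows.

```
procedure test(c, ρ, γ)
  while Φ_τ has a zero in D̂ do
    z ← the centroid of {x ∈ D̂ | Φ_τ(x) ≤ 1};
    call the oracle at z, and update the model (and hence Φ_τ);
    if z ∈ D and Φ_τ(z) ≤ 1 then return z;
  end while
  return nil;
end.
```

The set whose centroid is taken has nonempty interior, since it contains a relative neighborhood in $\hat D$ of a zero of $\Phi_\tau$. Lemma 4.2 will show that the procedure terminates.

**Proposition 3.1** *Let $\alpha$ be the incumbent value when a test ends.*

*(a) If the test returns nil, then $g(\mathbf x)-c(\mathbf x)>\alpha$ for every $\mathbf x\in D$ with $\rho(\mathbf x)=0$.*

*(b) If it returns $\mathbf z$, then $\mathbf z\in D$, $\rho(\mathbf z)\le1$ and $g(\mathbf z)-c(\mathbf z)\le\alpha+\gamma$.*

*(c) If $c<h-\gamma$ on $D$, then it returns nil.*

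*Proof* Part (a) follows from $D\subset\hat D$ and $\hat g\le g$. Part (b) holds because $\hat g(\mathbf z)=g(\mathbf z)$ after the update. In case (b) we also have $\alpha\le g(\mathbf z)-h(\mathbf z)$, and hence $c(\mathbf z)\ge h(\mathbf z)-\gamma$. This proves (c). □

For a rectangle $M$ we use

$$
\rho^M(\mathbf x)=\max_{1\le j\le p}\frac{\operatorname{dist}(x_j,[s_j,t_j])}{t_j-s_j}.
$$

With this choice, outcome (a) gives a lower bound on $M$ alone, as (R) does. Outcome (b) accepts a point outside $M$, as $(\overline{\mathrm R})$ does.

### 3.2 Warm-started rectangular algorithm

Each rectangle $M$ carries a number $\gamma^M\ge\Delta(M)$, which sets the accuracy of its bounding.

```
algorithm warm_rectangular(ε)
  initialize the model at x⁰;  γ^{M¹} ← max{Δ(M¹), ε/4};
  push M¹ onto an empty stack;
  while the stack is not empty do
    # bounding process
    pop M;
    test(c^M − ε − 2γ^M, ρ^M, γ^M);          # first test
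    z ← test(c^M − ε, ρ^M, γ^M);             # second test
    # branching process
    if z ≠ nil then
      cut one side of M to obtain M₋ and M₊;
      γ^{M±} ← max{Δ(M±), γ^M/8};  push M₋ and M₊;
    end if
  end while
  return the incumbent;
end.
```

For $0<\theta\le1/2$, the subdivision rule is *$\theta$-balanced* if each piece of the side that is cut has at least $\theta$ times its length. The side and the cutting point are otherwise arbitrary. Bisection is $1/2$-balanced. Another example is $\omega$-subdivision at $\mathbf z$, with the cutting point projected onto the permitted range. By Proposition 2.1,

$$
\gamma^M/8\le\gamma^{M_\pm}\le\gamma^M. \tag{2}
$$

**Proposition 3.2** *The following hold at the end of the bounding process on $M$.*

*(a) $\beta^M>\alpha-\epsilon-2\gamma^M$.*

*(b) If $M$ is not subdivided, then $\beta^M>\alpha-\epsilon$.*

*(c) If $M$ is subdivided, then $\gamma^M\ge\epsilon/2$ and*

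$$
\overline\beta^M\le g(\mathbf z)-c^M(\mathbf z)\le\alpha-\epsilon+\gamma^M<\beta^M+3\gamma^M.
$$

*If the algorithm terminates, its output is $\epsilon$-optimal.*

*Proof* Proposition 2.1 gives $c^M\le h+\gamma^M$ on $D$. By Proposition 3.1(c), the first test always returns nil, and so does the second when $\gamma^M<\epsilon/2$. Parts (a)–(c) now follow from Proposition 3.1(a), (b), since $\alpha$ never increases. At termination the undivided rectangles cover $M^1$, so (b) gives $f^*>\alpha-\epsilon$. □

## 4 Complexity of the warm-started algorithm

Define the distance between two tests by

$$
d(\tau,\tau')=\sup\left|\ln\frac{1+\Phi_\tau(\mathbf x)}{1+\Phi_{\tau'}(\mathbf x)}\right|,
$$

where the supremum is over all $\mathbf x\in B$ and all models, the same model being used for both tests. It is symmetric and satisfies the triangle inequality. It can be bounded without any knowledge of $g$ or $D$.

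**Lemma 4.1** *Let $\tau=(c,\rho,\gamma)$, $\tau'=(c',\rho',\gamma')$ and $\kappa\ge1$. Suppose that*

$$
\gamma\le\kappa\gamma',\qquad 1+\rho'\le\kappa(1+\rho),\qquad c-c'\le\kappa\gamma'(1+\rho)\quad\text{on }B,
$$

*and that the same holds with $\tau$ and $\tau'$ exchanged. Then $d(\tau,\tau')\le\ln(2\kappa)$.*

*Proof* Fix a model and $\mathbf x\in B$, and put $\lambda=\Phi_\tau(\mathbf x)$. At $\mathbf x$ we have $\rho\le\lambda$, and so

$$
\hat g-c'-\alpha\le\lambda\gamma+\kappa\gamma'(1+\lambda)\le\kappa\gamma'(1+2\lambda).
$$

Hence $1+\Phi_{\tau'}(\mathbf x)\le\max\{\kappa(1+\lambda),\,1+\kappa(1+2\lambda)\}\le2\kappa(1+\lambda)$. The reverse bound follows by symmetry. □

The next lemma is the core of the analysis. A single test may make many calls, but each of them shrinks a volume, and passing to a nearby test enlarges that volume by a factor of only $e^{O(n)}$. We use Grünbaum's theorem [6]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

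**Lemma 4.2** *Let tests $\tau_1,\dots,\tau_m$ be run in this order on one model. Put $L=\sum_{i=1}^m d(\tau_i,\tau_{i+1})$, where $\tau_{m+1}=\tau_1$, and assume $L<\infty$. Suppose that $\Phi_{\tau_1}\le\Lambda$ on $D$ for every model. Then all the tests terminate, and together they make at most*

$$
m+2.2\Bigl(n\bigl(L+m\ln2+\ln(1+\Lambda)\bigr)+W\Bigr)
$$

*oracle calls.*

*Proof* Consider the first $q\ge1$ calls, made at $\mathbf z^1,\dots,\mathbf z^q$. Let $\hat D_i$ and $\Phi_i$ be the set $\hat D$ and the function of the running test just before call $i$. Then $\mathbf z^i$ is the centroid of $P_i=\{\mathbf x\in\hat D_i\mid\Phi_i(\mathbf x)\le1\}$.

The function $\Phi_i$ has a zero $\mathbf a\in\hat D_i$. If $\mathbf x\in\hat D_i$ and $\Phi_i(\mathbf x)\le\lambda$ with $\lambda\ge1$, convexity gives $\mathbf a+(\mathbf x-\mathbf a)/\lambda\in P_i$. Therefore

$$
\operatorname{vol}\{\mathbf x\in\hat D_i\mid\Phi_i(\mathbf x)\le\lambda\}\le\lambda^n\operatorname{vol}P_i\qquad(\lambda\ge1). \tag{3}
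$$

Suppose that calls $i$ and $i+1$ belong to the same run of a test. Then $P_{i+1}$ is a convex subset of $P_i$. It does not contain $\mathbf z^i$, because the test did not return that point. Grünbaum's theorem gives

$$
\operatorname{vol}P_{i+1}\le(1-1/e)\operatorname{vol}P_i. \tag{4}
$$

Suppose instead that they belong to different runs, and let $d_i$ be the distance between the two tests. Let $\mathbf x\in P_{i+1}\subset\hat D_i$. In the model before call $i$, the function of the later test is at most $\Phi_{i+1}(\mathbf x)\le1$ at $\mathbf x$. Hence $\Phi_i(\mathbf x)\le2e^{d_i}$, and (3) gives

$$
\operatorname{vol}P_{i+1}\le(2e^{d_i})^n\operatorname{vol}P_i. \tag{5}
$$

Finally, let $d_q$ be the distance from the test of call $q$ to $\tau_1$. We have $\Phi_q\le e^{d_q}(1+\Lambda)$ on $D\subset\hat D_q$, so (3) gives

$$
\operatorname{vol}D\le\bigl(e^{d_q}(1+\Lambda)\bigr)^n\operatorname{vol}P_q. \tag{6}
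$$

Case (5) occurs at most $m-1$ times, so case (4) occurs at least $q-m$ times. By the triangle inequality, the distances in (5) and (6) sum to at most $L$, even if some tests make no call. Since $P_1\subset B$, we obtain

$$
\operatorname{vol}D\le(1-1/e)^{q-m}\bigl(2^me^L(1+\Lambda)\bigr)^n\operatorname{vol}B.
$$

Taking logarithms and using $1/\ln\frac{e}{e-1}<2.2$ gives the stated bound on $q$. As it holds for every initial segment of the calls, the tests terminate. □

A depth-first search crosses each edge of its tree twice, so it produces a short tour of tests.

**Theorem 4.3** *Under any $\theta$-balanced rule,* warm_rectangular *processes its first $N$ rectangles with at most*

$$
27\,nN\log_2(1/\theta)+Q_0
$$

*oracle calls. Under bisection, the bound is $27nN+Q_0$.*

*Proof* Let $M'$ be a child of $M$, obtained by cutting the $k$th side $[s,t]$ at $\omega$. By symmetry, assume that the side of $M'$ is $[s,\omega]$. We have $\omega-s\ge\theta(t-s)$, and $x_k$ lies within $\rho^M(\mathbf x)(t-s)$ of $[s,t]$. It follows that

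$$
\frac{|x_k-s|}{\omega-s}\le\frac{1+\rho^M(\mathbf x)}{\theta},\qquad 1+\rho^M\le1+\rho^{M'}\le\frac{1+\rho^M}{\theta}.
$$

The difference $c^M-c^{M'}$ is an affine function of $x_k$. It vanishes at $s$, and at $\omega$ it equals $c_k^M(\omega)-h_k(\omega)\in[0,\gamma^M]$. Hence

$$
|c^M-c^{M'}|\le\gamma^M(1+\rho^M)/\theta.
$$

With (2), these inequalities let us apply Lemma 4.1 with $\kappa=8/\theta$. The second tests of $M$ and $M'$ are thus at distance at most $\ln(16/\theta)$. With $\kappa=2$, the two tests of one rectangle are at distance at most $\ln4$.

The first $N$ rectangles form a subtree and are visited in preorder. The walk through them in this order and back to the root crosses each edge twice. Their $m=2N$ tests therefore satisfy

$$
L\le2(N-1)\ln(16/\theta)+2N\ln4\le2N\ln(64/\theta).
$$

On $D$ we have $\rho^{M^1}=0$ and $\hat g-c^{M^1}-\alpha\le f-f^*\le V$. Since $\gamma^{M^1}\ge\epsilon/4$, we may take $\Lambda=6+4V/\epsilon$. Including the call at $\mathbf x^0$, Lemma 4.2 bounds the number of calls by

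$$
2N+4.4\,nN\ln(128/\theta)+Q_0 .
$$

This is at most the stated bound because $\log_2(1/\theta)\ge1$. □

### 4.1 Total cost under bisection

We now bisect the side with the largest gap, breaking ties by index. We measure the nonconvexity of the problem by

$$
\Gamma=\sum_{j=1}^p\Gamma_j,\qquad \Gamma_j=(t_j^1-s_j^1)\bigl(h'_{j,-}(t_j^1)-h'_{j,+}(s_j^1)\bigr),
$$

where $h'_{j,-}$ and $h'_{j,+}$ are the left and right derivatives. The count of intervals in the next proof is standard in the approximation of convex functions; compare Rote [15].

**Theorem 4.4** *If $\Gamma<\infty$, then* warm_rectangular *with this rule returns an $\epsilon$-optimal solution of (1) after at most*

$$
27n\bigl(1+7(13\Gamma/\epsilon)^{p/2}\bigr)+Q_0
$$

*oracle calls.*

*Proof* An interval of length $w$, on whose interior the slope of $h_j$ varies by $\sigma$, has gap at most $w\sigma/4$. Among the $2^k$ dyadic subintervals of $[s_j^1,t_j^1]$ of level $k$, at most $2^{-k}\Gamma_j/(4\delta)$ therefore have gap at least $\delta$. Over all levels, their number is at most

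$$
\sum_{k\ge0}\min\{2^k,\ 2^{-k}\Gamma_j/(4\delta)\}\le2\sqrt{\Gamma_j/\delta}.
$$

In each coordinate, bisect every dyadic interval with gap at least $\delta/p$. By the AM–GM and Cauchy–Schwarz inequalities, the resulting grid has at most

$$
\prod_{j=1}^p\Bigl(1+2\sqrt{p\Gamma_j/\delta}\Bigr)\le\Bigl(1+2\sqrt{\Gamma/\delta}\Bigr)^p
$$

cells.

Consider the infinite tree obtained by applying the rule to every rectangle. Its rectangles with $\Delta(M)\ge\delta$ form a rooted subtree $S_\delta$, and each of them is cut along a side with gap at least $\delta/p$. Their children are thus unions of grid cells, and $|S_\delta|$ is less than the number of cells. If $S_\delta$ is nonempty, then $\delta\le\Gamma/4$. Consequently

$$
|S_\delta|\le(6.25\,\Gamma/\delta)^{p/2}.
$$

If the algorithm subdivides $M$, then $\gamma^M\ge\epsilon/2$. By the recursion defining $\gamma^M$, there is $i\ge0$ such that the ancestor of $M$ at distance $i$ belongs to $S_{8^i\epsilon/2}$. The number of subdivided rectangles is therefore at most

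$$
\sum_{i\ge0}2^i\left(\frac{12.5\,\Gamma}{8^i\epsilon}\right)^{p/2}\le3.5\,(13\Gamma/\epsilon)^{p/2}.
$$

Each subdivision creates two rectangles. Theorem 4.3 and Proposition 3.2 complete the proof. □

Near a nondegenerate minimizer, second-order bounds leave only boundedly many rectangles at each depth [3]. Bounding the cost of each relaxation separately then gives $O(n\log^2(1/\epsilon))$ calls. With the warm-start, the whole search has the order of cost of one convex problem.

**Corollary 4.5** *Let $h(\mathbf u)=\|\mathbf u\|^2/2$, $M^1=[0,1]^p$ and $\epsilon\le1/2$. Suppose that $f(\mathbf x)\ge f^*+\nu\|\mathbf u-\mathbf u^*\|^2$ on $D$ for some $\nu>0$ and some optimal solution $(\mathbf u^*,\mathbf y^*)$. If the stack is replaced by a queue, the algorithm of Theorem 4.4 returns an $\epsilon$-optimal solution after $O(n\log(1/\epsilon))+Q_0$ calls. The hidden constant depends only on $p$ and $\nu$.*

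*Proof* At depth $k$, each side has length $w$ or $w/2$, where $w=2^{-\lfloor k/p\rfloor}$. The number $\gamma^M=\Delta(M)$ has a common value $\gamma_k=\Theta(w^2)$ at this depth, and $\gamma_{k-1}\le4\gamma_k$.

Let $k\ge1$. Either a rectangle of depth $k-1$ containing $\mathbf u^*$ has been processed, or an earlier one has been left undivided. By Proposition 3.2(a), (b), we have $\alpha<f^*+\epsilon+8\gamma_k$ while depth $k$ is processed. If a rectangle $M$ of depth $k$ is subdivided, the point $\mathbf z$ of its second test satisfies $\rho^M(\mathbf z)\le1$ and

$$
f(\mathbf z)\le g(\mathbf z)-c^M(\mathbf z)+\gamma_k\le\alpha-\epsilon+2\gamma_k<f^*+10\gamma_k.
$$

Hence $M$ and its children lie within $O(w)$ of $\mathbf u^*$. So $O(1)$ rectangles are processed at each depth, and Proposition 3.2(c) limits the depth to $O(\log(1/\epsilon))$.

Two consecutively processed rectangles $M$ and $M'$ differ in depth by at most one and lie in a ball of radius $O(w)$. Thus $1+\rho^M$ and $1+\rho^{M'}$ agree up to constant factors. Since $c^M-h=\frac12\sum_j(x_j-s_j)(t_j-x_j)$, the affine function $c^M-c^{M'}$ is $O(w^2)$ on $M$, and hence $O(w^2(1+\rho^M))$ everywhere. By Lemma 4.1, consecutive tests are at distance $O(1)$. Lemma 4.2 now applies with $m,L=O(\log(1/\epsilon))$ and $\Lambda=6+4V/\epsilon$. □

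### 4.2 Nonseparable subtrahends

Lemmas 4.1 and 4.2 and Proposition 3.1 do not use separability. For general $h$ we replace the secants by tangent planes, chosen in the manner of Dudley [4]. After rescaling, the next theorem covers every Lipschitz convex subtrahend.

**Theorem 4.6** *Suppose that $B\subset[0,1]^p\times\mathbb R^{n-p}$, and that $h$ is convex on $\mathbb R^p$ with all subgradients in $[-1,1]^p$. Then an $\epsilon$-optimal solution of (1) can be found with at most*

$$
13n\Bigl(1+3\sqrt{p/\epsilon}\Bigr)^p+1+2.2\Bigl(n\ln\bigl(3+(4V+24p)/\epsilon\bigr)+W\Bigr)
$$

*oracle calls.*

*Proof* Put $r=\sqrt{\epsilon/p}$ and $G=\{-1+kr\mid k=0,\dots,\lfloor3/r\rfloor\}^p$. Every point of $[-1,2]^p$ is within $\sqrt\epsilon$ of $G$.

For $\mathbf v\in G$, let $\mathbf a$ minimize $h(\mathbf u)+\|\mathbf u-\mathbf v\|^2/2$. Then $\mathbf s=\mathbf v-\mathbf a\in\partial h(\mathbf a)$, and we set $\ell_{\mathbf v}(\mathbf u)=h(\mathbf a)+\mathbf s^{\mathsf T}(\mathbf u-\mathbf a)$. Let $\mathbf s'\in\partial h(\mathbf a')$ and $\|\mathbf a'+\mathbf s'-\mathbf v\|\le\sqrt\epsilon$. Since $(\mathbf s'-\mathbf s)^{\mathsf T}(\mathbf a'-\mathbf a)\ge0$, we have

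$$
\begin{gathered}
\|\mathbf a'-\mathbf a\|\le\sqrt\epsilon,\qquad\|\mathbf s'-\mathbf s\|\le\sqrt\epsilon,\\
0\le h(\mathbf a')-\ell_{\mathbf v}(\mathbf a')\le(\mathbf s'-\mathbf s)^{\mathsf T}(\mathbf a'-\mathbf a)\le\epsilon/4.
\end{gathered} \tag{7}
$$

Order $G$ so that consecutive points are at distance $r$. For each $\mathbf v$ in turn, run the test with

$$
c=\ell_{\mathbf v}-\epsilon/2,\qquad\rho(\mathbf x)=\max\{0,\ \|\mathbf u-\mathbf a\|/\sqrt\epsilon-1\},\qquad\gamma=\epsilon/4.
$$

Each test returns nil, by Proposition 3.1(c). Let $\mathbf x^*=(\mathbf u^*,\mathbf y^*)$ be optimal. Some $\mathbf v\in G$ satisfies (7) with $\mathbf a'=\mathbf u^*$. For its test $\rho(\mathbf x^*)=0$, and so

$$
\alpha<g(\mathbf x^*)-\ell_{\mathbf v}(\mathbf u^*)+\epsilon/2\le f^*+3\epsilon/4.
$$

For consecutive $\mathbf v$ and $\mathbf v'$, (7) gives $1+\rho'\le2(1+\rho)$ and

$$
\ell_{\mathbf v}(\mathbf u)-\ell_{\mathbf v'}(\mathbf u)=h(\mathbf a)-\ell_{\mathbf v'}(\mathbf a)+(\mathbf s-\mathbf s')^{\mathsf T}(\mathbf u-\mathbf a)\le5\gamma(1+\rho(\mathbf x)).
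$$

The same holds with $\mathbf v$ and $\mathbf v'$ exchanged. Lemma 4.1 bounds their distance by $\ln10$, so $L\le2|G|\ln10$.

For $\mathbf x\in D$, every component of $\mathbf u-\mathbf a$ lies in $[-3,3]$. Hence $h-\ell_{\mathbf v}\le6p$ and $\rho\le3\sqrt{p/\epsilon}$ on $D$, and we may take $\Lambda=2+(4V+24p)/\epsilon$. The bound follows from Lemma 4.2, since $|G|\le(1+3/r)^p$ and $1+2.2\ln200<13$. □

## 5 Comparison with arbitrary algorithms

To prove lower bounds, we place many independent convex problems inside one instance of (1), so that each call reveals information about only one of them. Basu et al. [1] follow such a plan for integer variables. Here the variables $\mathbf u$ are continuous, and the convex problems must be joined without creating good solutions between them.

### 5.1 Embedding independent convex problems

Let $1\le T\le n-p$ be an integer and put $\eta=5\epsilon$. Take $h(\mathbf u)=\|\mathbf u\|^2/2$ and $B=D=[0,1]^p\times Y$, where

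$$
Y=[-T^{-1/2},T^{-1/2}]^T\times[-n^{-1/2},n^{-1/2}]^{n-p-T}.
$$

Then $\Gamma=p$. Let $\mathbf a^1,\dots,\mathbf a^m$ be a maximal set of points in $[0,1]^p$ with mutual distances at least $11\sqrt\eta$. The balls of that radius around them cover the cube, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence

$$
m\ge\left(\frac{\Gamma}{11000\,\epsilon}\right)^{p/2}. \tag{8}
$$

The open balls $U_i$ of radius $5.5\sqrt\eta$ around the points $\mathbf a^i$ are disjoint. Define

$$
q_i(\mathbf u)=2\eta-\tfrac1{10}\|\mathbf u-\mathbf a^i\|^2,\qquad H(t)=\max_{0\le\lambda\le1}\bigl(\lambda t-\eta\lambda^2/2\bigr).
$$

Thus $H(t)$ equals $0$ for $t\le0$, $t^2/(2\eta)$ for $0\le t\le\eta$, and $t-\eta/2$ for $t\ge\eta$. Given Lipschitz convex functions $\psi_1,\dots,\psi_m:Y\to[-\eta,\eta]$, set

$$
f(\mathbf u,\mathbf y)=\sum_{i=1}^m\Bigl(H\bigl(q_i(\mathbf u)+\psi_i(\mathbf y)\bigr)-H\bigl(q_i(\mathbf u)\bigr)\Bigr),\qquad g=h+f. \tag{9}
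$$

**Lemma 5.1** *The function $g$ in (9) is convex on $D$, and $V\le10\epsilon$. Moreover:*

*(a) $f(\mathbf a^i,\mathbf y)=\psi_i(\mathbf y)$. If $f(\mathbf u,\mathbf y)<0$, then $\mathbf u\in U_i$ and $\psi_i(\mathbf y)<0$ for some $i$.*

*(b) A call at $(\mathbf u,\mathbf y)$ with $\mathbf u\in U_i$ can be answered from $\psi_i(\mathbf y)$ and one subgradient $\boldsymbol\xi$ of $\psi_i$ at $\mathbf y$. Other calls need no information about the $\psi_i$. If $\eta\le1$ and always $\|\boldsymbol\xi\|\le1$, the returned subgradients have norm at most $\sqrt p+3$.*

*(c) If each $\psi_i$ has a 1-Lipschitz gradient with $\|\nabla\psi_i\|^2\le\eta$, then $g$ has a 6-Lipschitz gradient.*

*Proof* The $i$th term of (9) has absolute value at most $\eta$, and it vanishes when $\|\mathbf u-\mathbf a^i\|\ge\sqrt{30\eta}$. Since $\sqrt{30}<5.5$, we get $|f|\le\eta$. Also, near each point of $D$, the function $g$ coincides with $h$ or with one of

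$$
g_i=\bigl[H(q_i+\psi_i)-q_i\bigr]+\bigl[h+q_i-H(q_i)\bigr].
$$

The first bracket is the maximum over $\lambda\in[0,1]$ of the convex functions $\lambda\psi_i-(1-\lambda)q_i-\eta\lambda^2/2$. The second is continuously differentiable, and outside two spheres its Hessian is

$$
\tfrac15\bigl(4+H'(q_i)\bigr)I-\tfrac1{25}H''(q_i)(\mathbf u-\mathbf a^i)(\mathbf u-\mathbf a^i)^{\mathsf T}.
$$

Where $H''(q_i)\ne0$, we have $H''(q_i)=1/\eta$ and $\|\mathbf u-\mathbf a^i\|^2\le20\eta$. The Hessian is therefore positive semidefinite. So $g$ is locally convex, and hence convex, on $D$.

Part (a) holds because $H$ is nondecreasing and has slope one on $[\eta,\infty)$.

For (b), a subgradient of $g$ at a point with $\mathbf u\in U_i$ is

$$
\Bigl(\mathbf u+\bigl(H'(q_i+\psi_i)-H'(q_i)\bigr)\nabla q_i,\ \ H'(q_i+\psi_i)\,\boldsymbol\xi\Bigr),
$$

and at other points it is $(\mathbf u,\mathbf 0)$. The bound on the norm follows from $0\le H'\le1$ and $\|\nabla q_i\|\le1.1\sqrt\eta$ on $U_i$.

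For (c), note that $H'$ is $(1/\eta)$-Lipschitz. On $U_i\times Y$, the gradients of $h$, $H(q_i+\psi_i)$ and $H(q_i)$ thus have Lipschitz constants at most $1$, $3.21$ and $1.41$. A uniform local bound holds globally because $D$ is convex. □

### 5.2 Lower bounds and the complexity of the problem

The functions $\psi_i$ will come from two known hard families for convex minimization. Part (a) below uses the hidden signs of Braun, Guzmán and Pokutta [2]. Part (b) uses a locally smoothed maximum, following Guzmán and Nemirovski [7].

**Theorem 5.2** *Let $h$, $D$, $T$ and $m$ be as in Section 5.1. Consider an algorithm that makes at most $Q$ calls and outputs a point of $D$.*

*(a) Suppose that the algorithm is randomized, and that its output is $\epsilon$-optimal with probability at least $1/2$ for every convex $g$ with $V\le10\epsilon$. Then $Q+1\ge mT/4$. If $T\le(5\epsilon)^{-2}$, this remains true when the instances are restricted to those whose returned subgradients have norm at most $\sqrt p+3$.*

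*(b) Let $T\le(25\epsilon)^{-1/2}$. Suppose that the algorithm is deterministic, and that its output is $\epsilon$-optimal for every convex $g$ whose gradient is 6-Lipschitz and has norm at most $\sqrt p+3$. Then $Q+1\ge mT$.*

*Proof* In both parts we regard the output as one additional call.

(a) Draw independent uniform signs $\sigma_{ik}\in\{-1,1\}$ for $i\le m$ and $k\le T$, and an independent uniform index $i^*\le m$. Put

$$
\varphi_i(\mathbf y)=\eta\sqrt T\max_{k\le T}\sigma_{ik}y_k,\qquad\psi_{i^*}=\varphi_{i^*},\qquad\psi_i=\max\{\varphi_i,0\}\quad(i\ne i^*).
$$

By Lemma 5.1, $f^*=-\eta$. An $\epsilon$-optimal point therefore has $f<0$.

We answer a call to $\psi_i$ at $\mathbf y$ as follows. Inspect the signs $\sigma_{ik}$ in order of decreasing $|y_k|$, breaking ties by index, and stop at the first $k$ with $\sigma_{ik}y_k\ge0$. Return the value $\eta\sqrt T|y_k|$ and the subgradient $\eta\sqrt T\sigma_{ik}\mathbf e_k$. This answer is valid whether or not $i=i^*$. If there is no such $k$, all $T$ signs have been inspected. In that case return zero value and zero subgradient if $i\ne i^*$, and the value and gradient of an active piece of $\varphi_i$ if $i=i^*$. When $T\le\eta^{-2}$, we have $\eta\le1$ and all these subgradients have norm at most one.

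Fix the random choices of the algorithm. Consider the *reference run*, in which $\psi_i=\max\{\varphi_i,0\}$ for every $i$. Its answers depend only on the inspected signs. Given the past, each sign inspected for the first time stops the current scan with probability at least $1/2$. Thus each call inspects at most two new signs in expectation. If $S$ is the set of indices $i$ all of whose signs are inspected in this run, then

$$
\mathbb E|S|\le2(Q+1)/T.
$$

If $i^*\notin S$, the actual run coincides with the reference run, and its output has $f\ge0$ by Lemma 5.1(a). Since $i^*$ is independent of $S$, the probability of success is at most $2(Q+1)/(mT)$.

(b) Put $b=\eta\sqrt T/2$ and $\mu=\eta/(16T)$. For a permutation $\pi$ of $\{1,\dots,T\}$ and signs $\sigma_1,\dots,\sigma_T$, define

$$
v_t(\mathbf y)=b\sigma_ty_{\pi(t)}-t\mu,\qquad
\varphi(\mathbf y)=\max\Bigl\{\sum_{t}w_tv_t(\mathbf y)-\frac\mu2\|\mathbf w\|^2\ \Big|\ \mathbf w\ge\mathbf 0,\ \sum_tw_t=1\Bigr\}.
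$$

Then $\max_tv_t-\mu/2\le\varphi\le\max_tv_t$. In particular, $-5\eta/8\le\varphi\le\eta/2$ on $Y$, and $\varphi\le-\eta/2$ where $y_{\pi(t)}=-\sigma_t/\sqrt T$ for all $t$.

The maximizer $\mathbf w$ is the projection of $(v_t/\mu)_t$ onto the simplex. Hence $\nabla\varphi$ has norm at most $b$ and Lipschitz constant at most $b^2/\mu$. The projection has the form $w_t=\max\{0,v_t/\mu-\lambda\}\le1$, so $w_l=0$ whenever $v_l\le\max_tv_t-\mu$.

Consider the two convex functions

$$
\psi^-=\varphi+\eta/4,\qquad\psi^+=\tfrac14H(4\varphi+3\eta/2).
$$

Both take values in $[-\eta,\eta]$. We have $\min_Y\psi^-\le-\eta/4$ and $\psi^+\ge0$. Their values and gradients agree wherever $\varphi\ge-\eta/8$. Since $5\eta T^2\le1$, their gradients have squared norm at most $b^2\le\eta\le1$ and Lipschitz constant at most

$$
b^2/\mu+4b^2/\eta=4\eta T^2+\eta T\le1.
$$

Lemma 5.1(b), (c) therefore apply to both.

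For each index $i$ separately, an adversary chooses $\pi$ and the signs as the calls arrive. Let the $t$th call to $\psi_i$ be at $\mathbf y$, where $t\le T$. The adversary takes for $\pi(t)$ an unused index $k$ with largest $|y_k|$, and chooses $\sigma_t$ so that $\sigma_ty_k=|y_k|$. For every continuation of these choices,

$$
v_l(\mathbf y)\le v_t(\mathbf y)-\mu\qquad(l>t).
$$

Thus $\varphi(\mathbf y)$ and $\nabla\varphi(\mathbf y)$ are already determined, and $\varphi(\mathbf y)\ge-T\mu-\mu/2\ge-\eta/8$. The adversary returns the common value and gradient of $\psi^-$ and $\psi^+$. After $T$ calls to $\psi_i$, it answers according to $\psi_i=\psi^+$.

Suppose that $Q+1<mT$. Some index then receives fewer than $T$ calls. Complete all permutations and signs arbitrarily, and use $\psi^-$ for that index and $\psi^+$ for the others. This instance is consistent with all answers and has $f^*\le-\eta/4<-\epsilon$. Every returned value of a function $\psi_i$ was nonnegative, so the output has $f\ge0$ and is not $\epsilon$-optimal. □

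With $T=n-p$, Theorem 5.2(a) and (8) give the lower bound

$$
\frac{n-p}{4}\left(\frac{\Gamma}{11000\,\epsilon}\right)^{p/2}-1.
$$

For these instances $Q_0=O(n)$. When $n>p$ and $\Gamma/\epsilon$ is large, Theorem 4.4 is therefore optimal up to a factor $C^p$ with an absolute constant $C$. Taking $p=1$ shows that the order $n$ of the cost per rectangle in Theorem 4.3 cannot be reduced.

It remains to include dimensions so large that gradient methods are preferable to cutting planes. Fix $p\ge1$ and $K\ge\sqrt p+6$. Let $\mathscr P_0$ be the class of instances of (1) in which:

- $D$ is an explicit polytope with nonempty interior in $[0,1]^p\times\{\mathbf y\mid\|\mathbf y\|\le2\}$;
- $h$ is convex on $\mathbb R^p$ with subgradients in $[-1,1]^p$;
- the returned subgradients of $g$ have norm at most $K$.

Let $\mathscr P_1$ be the subclass in which $g$ has a $K$-Lipschitz gradient, which the oracle returns. The *complexity* of a class is the least number of calls with which some algorithm finds an $\epsilon$-optimal solution of each instance.

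**Theorem 5.3** *For all $n>p$ and all $\epsilon\le\epsilon_0(p)$, the following hold, with constants depending only on $p$ and $K$.*

*(a) The complexity of $\mathscr P_0$ is $\Theta(\epsilon^{-p/2}\min\{n,\epsilon^{-2}\})$, both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

*(b) The deterministic complexity of $\mathscr P_1$ is $\Theta(\epsilon^{-p/2}\min\{n,\epsilon^{-1/2}\})$.*

*Both statements remain true if $h$ is required to be separable.*

*Proof* In both classes $W=0$ and $V=O(1)$, so Theorem 4.6 gives the upper bound $O(n\epsilon^{-p/2})$.

Alternatively, minimize $g-\ell_{\mathbf v}$ over $D$ to accuracy $\epsilon/2$ for each of the $O(\epsilon^{-p/2})$ tangent planes in the proof of that theorem. By (7) and $\ell_{\mathbf v}\le h$, the best of the resulting points is $\epsilon$-optimal. Each minimization takes $O(\epsilon^{-2})$ calls with the projected subgradient method [10]. In $\mathscr P_1$ it takes $O(\epsilon^{-1/2})$ calls with the accelerated method of [11]. Both methods query only points of $D$.

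For the lower bounds, apply Theorem 5.2 and (8) with

$$
T=\min\{n-p,\lfloor(5\epsilon)^{-2}\rfloor\}\qquad\text{and}\qquad T=\min\{n-p,\lfloor(25\epsilon)^{-1/2}\rfloor\},
$$

respectively, and note that $n-p\ge n/(p+1)$. The hard instances belong to the classes, because $\|\mathbf y\|\le\sqrt2$ on $Y$ and each term $x_j^2/2$ extends from $[0,1]$ to a convex function on $\mathbb R$ with slopes in $[0,1]$. □

Theorem 5.3 shows what a warm-start can achieve in the worst case. In low dimension, it reduces the average cost of a convex subproblem to $O(n)$ calls, regardless of the accuracy. In high dimension, it can save only a constant factor over separate runs of an optimal gradient method. The lower bounds also apply to the Frank–Wolfe steps used in [8], since each step evaluates one gradient.

These results count oracle calls and do not bound arithmetic work. Centroids are expensive to compute, but the proof of Lemma 4.2 uses only that volume is monotone, scales with degree $n$ under homotheties, and drops by a fixed factor under a central cut. The volume of the largest inscribed ellipsoid has the same properties for cuts through its center [18], so that center may be used instead, with larger constants. We have not determined the best constant in the factor $C^p$, nor the randomized complexity of $\mathscr P_1$.
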